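# BIAS IMPROVES THE LAST ITERATE OF THE STOCHASTIC PEACEMAN–RACHFORD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized Peaceman–Rachford splitting method for linearly constrained convex problems whose smooth part is an average of $N$ convex functions with Lipschitz gradients. Bai, Bian, Chang and Du asked whether convergence survives when a biased gradient estimator such as SARAH is used. For SARAH with randomly timed refreshes, a positive semidefinite proximal term and any problem with a saddle point, we prove that it does, with batch size one and a constant stepsize independent of $N$. The iterates converge almost surely. After $K$ iterations and $\mathcal O(K+N\sqrt K)$ expected component gradients, the last iterate has expected squared KKT residual $\mathcal O(1/K)$, with a constant independent of $N$. This is the rate of the method with exact gradients, obtained without averaging, momentum, strong convexity or a variance bound. We then prove that the bias is necessary. At a fixed stepsize and for large $N$, every unbiased estimator formed linearly from component gradients at the iterates needs an average budget of $\Omega(\sqrt N)$ gradients per iteration to attain this rate at all iterations. For $K\ge N^2$, SAGA and loopless SVRG are worse by a factor of order $N$, on some problem and at some iteration close to $K$.

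**Key words.** empirical risk minimization, stochastic Peaceman–Rachford method, biased gradient estimator, last-iterate convergence, lower bound

**AMS subject classifications.** 65K10, 65Y20, 90C25

## 1. Introduction

This paper concerns the structured empirical risk minimization problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y} F(x,y):=f(x)+g(y)\quad\text{s.t. } Ax+By=b,\qquad f=\frac1N\sum_{j=1}^N f_j. \tag{1.1}$$

The losses $f_j$ are smooth and convex, the regularizer $g$ is convex, and $\mathcal X\subset\mathbb R^{n_1}$, $\mathcal Y\subset\mathbb R^{n_2}$ are closed convex sets. The Lagrangian is $F(x,y)-\langle\lambda,Ax+By-b\rangle$.

Standard solvers for (1.1) are the alternating direction method of multipliers (ADMM) and its relaxed version [12], which is equivalent to a strictly contractive Peaceman–Rachford splitting method (PRSM). With exact gradients, their squared residual at the last iterate is $\mathcal O(1/k)$ [9, 14], and this order cannot be improved in general [6, 9].

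For large $N$, the gradient $\nabla f(x^k)$ is replaced by an estimate $v^k$. The convex theory mostly relies on unbiased estimates, such as SAGA [10] and SVRG [15]. Without strong convexity, its rates concern averaged iterates [1, 2, 22] or methods with added momentum [13].

Bai, Bian, Chang and Du [1] proved such an ergodic rate for a stochastic PRSM. In their tomography experiment, however, the best images came from an ADMM [4] using the biased SARAH estimator [18],

$$v^k=v^{k-1}+\nabla f_{j}(x^k)-\nabla f_{j}(x^{k-1}),\qquad j\text{ uniform in }\{1,\dots,N\}, \tag{1.2}$$

which is occasionally refreshed by a full gradient. They asked whether a biased estimator of this kind can guarantee convergence of the PRSM. Their experiment raises a second question: is there anything that a biased estimator can do in a splitting method and an unbiased one cannot?

The difficulty is that the error in (1.2) persists until the next refresh and is correlated with the iterates. For minimization without a coupling constraint, SARAH and its randomly refreshed forms [16, 17] are analyzed through descent of the objective, as in [7, 18], or with a stepsize that shrinks with the refresh interval, as in [11]. The PRSM does not decrease the objective. The analysis of SARAH-ADMM in [4] is designed for nonconvex problems and relies on a surjective constraint matrix and a large penalty. For cocoercive operators, [3] assumes strong monotonicity, and [5] adds Halpern anchoring. Anchoring gives a better dependence on the accuracy, but it changes the method.

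We answer both questions for the linearized PRSM itself.

* **Convergence (Theorem 3.5).** Suppose that a saddle point exists and the proximal matrix is positive semidefinite. With randomly timed refreshes, SARAH permits batch size one and a constant stepsize independent of $N$. The iterates converge almost surely, and a suitable refresh schedule gives the last-iterate rate of the exact method. For $K\ge N^2$, the expected cost is $\mathcal O(1)$ gradients per iteration.
* **Necessity of bias (Theorem 4.2, Corollary 4.3).** Fix the stepsize and let $N$ be large. An unbiased estimator in the span of the gradients evaluated at the iterates needs an average budget of $\Omega(\sqrt N)$ gradients per iteration to have this rate at every iteration.

To our knowledge, these are the first last-iterate rate for an unmodified variance-reduced ADMM on general convex problems, and the first separation in this setting between a biased estimator and the whole class of unbiased ones just described.

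Section 2 gives the algorithm and its fixed-point form. Section 3 proves convergence, Section 4 proves the lower bound, and Section 5 concludes. We write $\|x\|_P^2=\langle x,Px\rangle$, denote the projection onto $\mathcal X$ by $\Pi_{\mathcal X}$ and the normal cone by $N_{\mathcal X}$, and let $g_{\mathcal Y}$ be $g$ plus the indicator function of $\mathcal Y$.

## 2. Algorithm and Preliminaries

---

**Alg. 2.1: PRSM with the SARAH estimator**

**Parameters:** $\beta,\eta>0$, $\rho\in(0,2)$, $P\succeq0$ with $P+\beta B^{\mathsf T}B\succ0$, batch size $\ell\ge1$, probabilities $p_k$.

**Initialization:** $w^0=(x^0,y^0,\zeta^0)$.

For $k=0,1,\dots$

1. If $k\le1$, and with probability $p_k$ if $k\ge2$, *refresh*: $v^k=\nabla f(x^k)$. Otherwise draw $j_1,\dots,j_\ell$ uniformly and set
$$v^k=v^{k-1}+\frac1\ell\sum_{i=1}^\ell\big[\nabla f_{j_i}(x^k)-\nabla f_{j_i}(x^{k-1})\big].$$
2. Set $y^{k+1}=\arg\min_y\big\{g_{\mathcal Y}(y)-\langle\zeta^k,By\rangle+\frac\beta2\|By\|^2+\frac12\|y-y^k\|_P^2\big\}$ and $\lambda^{k+1}=\zeta^k-\beta By^{k+1}$.
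3. Set $x^{k+1}=\Pi_{\mathcal X}\big[x^k-\eta\big(v^k-A^{\mathsf T}\lambda^{k+1}+\beta A^{\mathsf T}(Ax^k+By^{k+1}-b)\big)\big]$.
4. Set $\zeta^{k+1}=\zeta^k-\rho\beta(Ax^{k+1}+By^{k+1}-b)$.

All random choices are independent.

---

Three comments relate this scheme to earlier ones.

(i) Steps 2–4 are the iteration of [1] with one linearized $x$-step per cycle, written in the variable $\zeta=\lambda+\beta By$ and started at the $y$-step. The two dual parameters $\alpha,s$ of [1] enter only through $\rho=\alpha+s$. The case $\rho=1$ is linearized ADMM.

(ii) Step 1 is the loopless form of SARAH [16, 17], with a time-dependent refresh probability.

(iii) Unlike [1], we use no inner momentum loop and require $P\succeq0$. On the other hand, the stepsize is constant and no bound on the variance is assumed.

**Assumption 2.1.** *The function $g_{\mathcal Y}$ is proper, closed and convex, and (1.1) has a saddle point $(x^*,y^*,\lambda^*)$.*

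**Assumption 2.2.** *Each $f_j$ is convex on $\mathbb R^{n_1}$ and has a $\nu$-Lipschitz gradient.*

Put $a=\min\{1,(2-\rho)/\rho\}$. For the convergence analysis we require

$$1/\eta\ge\beta\|A\|^2+7\nu, \tag{2.1}$$

and, for some $k_0\ge0$ and all $k\ge1$,

$$0<p_k\le\frac12,\qquad 0\le\frac1{p_{k+1}}-\frac1{p_k}\le\frac12,\qquad k+k_0\ge\frac{12}{p_k}+\frac{8}{a\ell p_k^2}. \tag{2.2}$$

Every constant $p_k=p\in(0,1/2]$ satisfies (2.2) for a suitable $k_0$.

With $\chi=\|P+\beta B^{\mathsf T}B\|$, the KKT residual at iteration $k\ge1$ is defined by

$$\mathrm{Res}_k^2=\eta\,\mathrm{dist}^2\big(A^{\mathsf T}\lambda^k-\nabla f(x^k),N_{\mathcal X}(x^k)\big)+\chi^{-1}\mathrm{dist}^2\big(B^{\mathsf T}\lambda^k,\partial g_{\mathcal Y}(y^k)\big)+\beta\|Ax^k+By^k-b\|^2 .$$

Let $D=I/\eta-\beta A^{\mathsf T}A\succ0$ and

$$\|w\|_H^2=\|x\|_D^2+\|y\|_P^2+\|\zeta\|^2/(\rho\beta).$$

The iteration depends on $y^k$ only through $Py^k$. We therefore identify vectors whose $y$-parts differ by an element of $\ker P$, which makes $\|\cdot\|_H$ a Euclidean norm.

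Let $T$ be the map $w^k\mapsto w^{k+1}$ given by Steps 2–4 with $v^k=0$, and put

$$C_jw=(D^{-1}\nabla f_j(x),0,0),\qquad C=\frac1N\sum_jC_j,\qquad S=(I-C)\circ T.$$

Step 3 minimizes

$$\langle v^k,x\rangle-\langle\lambda^{k+1},Ax\rangle+\tfrac\beta2\|Ax+By^{k+1}-b\|^2+\tfrac12\|x-x^k\|_D^2$$

over $\mathcal X$. Hence, with $\hat v^k=(D^{-1}v^k,0,0)$, the algorithm reads

$$z^{k+1}=w^k-\hat v^k,\qquad w^{k+1}=Tz^{k+1}. \tag{2.3}$$

Set $w^*=(x^*,y^*,\lambda^*+\beta By^*)$ and $z^*=w^*-Cw^*$. The saddle-point conditions give $Tz^*=w^*$, so $Sz^*=z^*$.

**Lemma 2.1.** *For all $w,w'$,*

$$\|Tw-Tw'\|_H^2\le\|w-w'\|_H^2-a\|(w-Tw)-(w'-Tw')\|_H^2. \tag{2.4}$$

*Under Assumption 2.2 and (2.1), also*

$$\langle C_jw-C_jw',w-w'\rangle_H\ge7\|C_jw-C_jw'\|_H^2. \tag{2.5}$$

*Proof.* Write $Tw=(x^+,y^+,\zeta^+)$, $\lambda=\zeta-\beta By^+$ and $t=Ax^++By^+-b$. The optimality conditions are

$$A^{\mathsf T}(\lambda-\beta t)+D(x-x^+)\in N_{\mathcal X}(x^+),\qquad B^{\mathsf T}\lambda+P(y-y^+)\in\partial g_{\mathcal Y}(y^+). \tag{2.6}$$

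Let $\Delta$ denote the difference between the quantities belonging to $w$ and to $w'$. Adding the two monotonicity inequalities for (2.6) gives

$$\langle\Delta\zeta,\Delta t\rangle-\beta\|\Delta t\|^2+\langle\Delta x-\Delta x^+,\Delta x^+\rangle_D+\langle\Delta y-\Delta y^+,\Delta y^+\rangle_P\ge0.$$

Since $\Delta\zeta^+=\Delta\zeta-\rho\beta\Delta t$, this is equivalent to

$$\|\Delta w\|_H^2-\|Tw-Tw'\|_H^2\ge\|\Delta x-\Delta x^+\|_D^2+\|\Delta y-\Delta y^+\|_P^2+(2-\rho)\beta\|\Delta t\|^2,$$

which implies (2.4). Inequality (2.5) follows from the $1/\nu$-cocoercivity of $\nabla f_j$ and from $D\succeq7\nu I$. □

**Lemma 2.2.** *For $k\ge1$, $\mathrm{Res}_k^2\le(4/\rho)\|Sz^k-z^k\|_H^2$.*

*Proof.* Write $Sz^k-z^k=(r_x,r_y,r_\zeta)$ and $t=Ax^k+By^k-b$. Then $r_\zeta=-\rho\beta t$, and (2.6) at $z^k$ gives

$$A^{\mathsf T}\lambda^k-\nabla f(x^k)-Dr_x-\beta A^{\mathsf T}t\in N_{\mathcal X}(x^k),\qquad B^{\mathsf T}\lambda^k-Pr_y\in\partial g_{\mathcal Y}(y^k).$$

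Since $\eta\|D\|\le1$, $\eta\beta\|A\|^2\le1$ and $\|P\|\le\chi$,

$$\mathrm{Res}_k^2\le2\|r_x\|_D^2+\|r_y\|_P^2+3\beta\|t\|^2.$$

Finally, $\beta\|t\|^2=\rho^{-1}\|r_\zeta\|^2/(\rho\beta)$ and $\rho<2$. □

## 3. Convergence Analysis

Up to Theorem 3.4 we use only the form (2.3), the inequalities (2.4)–(2.5) and the existence of a fixed point $z^*$ of $S$. We omit the subscript $H$.

**Lemma 3.1.** *The map $I-C$ is nonexpansive. For all $z,z'$, with $\Delta_j=C_jTz-C_jTz'$,*

$$\|Sz-Sz'\|^2\le\|z-z'\|^2-\frac{13}N\sum_j\|\Delta_j\|^2, \tag{3.1}$$

$$\|Sz-z^*\|^2\le\|z-z^*\|^2-\frac a2\|Sz-z\|^2. \tag{3.2}$$

*Proof.* By (2.5) and Jensen's inequality,

$$\|(I-C)w-(I-C)w'\|^2\le\|w-w'\|^2-\frac{13}N\sum_j\|C_jw-C_jw'\|^2.$$

Taking $w=Tz$, $w'=Tz'$ and using (2.4) proves (3.1). For (3.2), take $z'=z^*$, retain the last term of (2.4), and use

$$\|Sz-z\|^2\le2\|(z-Tz)-(z^*-Tz^*)\|^2+2\|CTz-CTz^*\|^2.\qquad\square$$

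For $k\ge1$ define the estimator error, the step and the fixed-point residual by

$$e^k=\hat v^k-Cw^k,\qquad u^k=z^{k+1}-z^k,\qquad r^k=Sz^k-z^k.$$

Then $z^{k+1}=Sz^k-e^k$ and $r^k=u^k+e^k$. At a refresh, $e^k=0$. Otherwise $e^k=e^{k-1}+\delta^k$, where

$$\delta^k=\frac1\ell\sum_{i=1}^\ell(C_{j_i}w^k-C_{j_i}w^{k-1})-(Cw^k-Cw^{k-1}).$$

We draw the indices at every iteration, so that $\delta^k$ is defined for all $k\ge2$. It has mean zero given the past.

By (3.1), the mean-square step length decreases between refreshes. This extends an observation of [18]. A refresh can increase it, however, and this increase must be controlled. To this end we compare $z^k$ with the exact iteration started at the latest refresh. Let $\iota(k)\le k$ be the time of that refresh, and set

$$\bar z^k=S^{k-\iota(k)}z^{\iota(k)},\qquad d^k=Sz^k-S\bar z^k.$$

These vectors are used only in the analysis.

Condition on all refresh decisions and on the indices drawn up to time $\iota(k)$. Then $\bar z^k$ is fixed, while $e^k=\sum_{\iota(k)<i\le k}\delta^i$ has mean zero. Consequently, for every deterministic $z$,

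$$\mathbb E\langle e^k,S\bar z^k-z\rangle=0,\qquad J_k:=\mathbb E\langle e^k,d^k\rangle=\mathbb E\langle e^k,Sz^k-z\rangle. \tag{3.3}$$

Write $q_k=1-p_k$, $\sigma_k^2=\mathbb E\|\delta^k\|^2$ and

$$U_k=\mathbb E\|u^k\|^2,\quad V_k=\mathbb E\|e^k\|^2,\quad G_k=\mathbb E\|d^k\|^2,\quad\Phi_k=\mathbb E\|r^k\|^2,\quad R_k=\mathbb E\|z^k-z^*\|^2.$$

All of these are finite, because each random vector takes finitely many values. Also $V_1=G_1=J_1=0$ and $U_1=\Phi_1$.

**Lemma 3.2.** *For $k\ge2$, let $s^k=Sz^k-Sz^{k-1}$ and $Y_k=\mathbb E\langle e^{k-1},s^k\rangle$. Then*

$$V_k=q_k(V_{k-1}+\sigma_k^2),\qquad J_k=q_k(J_{k-1}+Y_k), \tag{3.4}$$

$$G_k\le q_k(G_{k-1}-2J_{k-1}+V_{k-1}), \tag{3.5}$$

$$U_k\le U_{k-1}-12\ell\sigma_k^2+p_k(2Y_k+V_{k-1}). \tag{3.6}$$

*Proof.* The refresh decision at time $k$ is independent of the past and of $\delta^k$. This gives the formula for $V_k$. By (3.3), it also gives

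$$J_k=q_k\mathbb E\langle e^{k-1},Sz^k\rangle=q_k(J_{k-1}+Y_k).$$

At a refresh, $d^k=0$. Otherwise $z^k-\bar z^k=d^{k-1}-e^{k-1}$, so $\|d^k\|\le\|d^{k-1}-e^{k-1}\|$. This proves (3.5).

Finally, $u^k=s^k+e^{k-1}$ at a refresh and $u^k=s^k-\delta^k$ otherwise. Thus

$$U_k=\mathbb E\|s^k\|^2+q_k\sigma_k^2+p_k(2Y_k+V_{k-1}).$$

By (3.1) and the independence of the $\ell$ indices, $\mathbb E\|s^k\|^2\le U_{k-1}-13\ell\sigma_k^2$. This proves (3.6). □

The term $Y_k$ in (3.6) is the effect of the bias. Bounding it by the Cauchy–Schwarz inequality would give a term of first order in the error. Instead, we cancel it exactly with the second identity of (3.4). Define

$$\omega_k=\frac{p_k}{q_k},\qquad W_k=V_k+\frac{p_k^2}4G_k,\qquad\Psi_k=U_k-2\omega_kJ_k+\omega_k^2G_k+12\ell W_k.$$

We will use

$$|J_k|\le\sqrt{V_kG_k}\le W_k/p_k,\qquad\omega_k\le2p_k. \tag{3.7}$$

**Lemma 3.3.** *Under (2.2), for $k\ge1$,*

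$$\tfrac12\Phi_k\le\Psi_k\le2\Phi_k+36\ell W_k, \tag{3.8}$$

$$\Psi_{k+1}\le\Psi_k-3\ell p_{k+1}W_k. \tag{3.9}$$

*Proof.* Put $\Psi_k^0=\Psi_k-12\ell W_k$. Then

$$\Psi_k^0=U_k+\mathbb E\|e^k-\omega_kd^k\|^2-V_k.$$

Hence $\Psi_k\ge U_k+V_k\ge\Phi_k/2$. By (3.7), $\Psi_k^0\le U_k+20W_k$, and $U_k\le2\Phi_k+2W_k$. This proves (3.8).

For (3.9), let unprimed symbols carry the index $k+1$ and primed symbols the index $k$. By (3.4), $\omega J=p(J'+Y)$, so $Y$ cancels in $U-2\omega J$. Using (3.5), (3.6) and $p+q\omega^2=\omega$, we obtain

$$\Psi^0\le U'-2\omega J'+q\omega^2G'+\omega V'-12\ell\sigma^2.$$

Condition (2.2) gives $0\le\omega'-\omega\le\omega\omega'/2$. Therefore

$$\begin{aligned}\Psi^0-\Psi^{0\prime}&\le\omega\omega'\sqrt{V'G'}-p\,\omega'^2G'+\omega V'-12\ell\sigma^2\\&\le\Big(\frac{\omega^2}{4p}+\omega\Big)V'-12\ell\sigma^2\le3pV'-12\ell\sigma^2.\end{aligned} \tag{3.10}$$

Next, (3.5) and Young's inequality give

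$$G\le q\big[(1+p/2)G'+(1+2/p)V'\big]\le(1-p/2)G'+2V'/p.$$

Together with (3.4) and $p\le p'$, this yields $W\le(1-p/2)W'+\sigma^2$. Multiply by $12\ell$ and add (3.10). The result is

$$\Psi-\Psi'\le3pV'-6\ell pW'\le-3\ell pW'.\qquad\square$$

**Theorem 3.4.** *Let $T$ and $C_1,\dots,C_N$ be maps on a finite-dimensional Euclidean space that satisfy (2.4)–(2.5) with $a\in(0,1]$, and let $S=(I-C)\circ T$ have a fixed point $z^*$. Run (2.3), where $\hat v^k$ is the estimator of Step 1 applied to $C$, and assume (2.2). Then*

$$\mathbb E\|Sz^k-z^k\|^2\le\frac{4(k_0+3)}{a(k+k_0)}\|z^1-z^*\|^2\qquad(k\ge1). \tag{3.11}$$

*Moreover, the left side is $o(1/k)$, the sequence $R_k$ is bounded, and $z^k$ converges almost surely to a fixed point of $S$.*

*Proof.* By (3.2), (3.3) and (3.7),

$$R_{k+1}=\mathbb E\|Sz^k-z^*\|^2-2J_k+V_k\le R_k-\frac a2\Phi_k+\frac{3W_k}{p_k}. \tag{3.12}$$

Let $\Lambda_k=(k+k_0)\Psi_k+(4/a)R_k$. Lemma 3.3, (3.12) and (2.2) imply

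$$\Lambda_{k+1}-\Lambda_k\le\Big[36\ell+\frac{12}{ap_k}-3\ell(k+1+k_0)p_{k+1}\Big]W_k\le-\frac{12W_k}{ap_k}. \tag{3.13}$$

By (3.2), $\Psi_1=\Phi_1\le2R_1/a$, so $\Lambda_1\le2(k_0+3)R_1/a$. Now (3.8) gives (3.11), and $R_k\le a\Lambda_1/4$.

Summing (3.13) gives $\sum_kW_k/p_k<\infty$. Then $\sum_k\Phi_k<\infty$ by (3.12), and $\sum_k\Psi_k<\infty$ by (3.8). A nonincreasing summable sequence is $o(1/k)$, so $\Phi_k\le2\Psi_k=o(1/k)$.

It remains to prove almost sure convergence. Put $\varepsilon_k=2\|e^k\|\|d^k\|+\|e^k\|^2$. By (3.7), $\sum_k\mathbb E\varepsilon_k<\infty$. For every fixed point $z^*$,

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-2\langle e^k,S\bar z^k-z^*\rangle+\varepsilon_k. \tag{3.14}$$

Since $\sum_kp_k=\infty$ by (2.2), there are almost surely infinitely many refresh times $k_1<k_2<\cdots$ in $\{1,2,\dots\}$. Condition on these times and sum (3.14) over $k_i\le k<k_{i+1}$. Given the history up to $k_i$, the inner products have mean zero, as in (3.3).

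Thus $X_i=\|z^{k_i}-z^*\|^2$ satisfies $\mathbb E[X_{i+1}\mid\text{history}]\le X_i+\gamma_i$, with $\gamma_i\ge0$ adapted and almost surely summable. A nonnegative sequence with this property converges almost surely [20]. Applying this to a countable dense set of fixed points, as in [8], shows that almost surely $\|z^{k_i}-z^*\|$ converges for every fixed point $z^*$.

Also $r^k\to0$ almost surely, because $\sum_k\Phi_k<\infty$. Hence the bounded sequence $z^{k_i}$ has a cluster point $z^\infty$ that is a fixed point, and $z^{k_i}\to z^\infty$.

Between refreshes, $\|z^{k+1}-\bar z^{k+1}\|^2\le\|z^k-\bar z^k\|^2+\varepsilon_k$. Therefore

$$\|z^k-z^\infty\|\le\|z^{\iota(k)}-z^\infty\|+\Big(\sum_{i\ge\iota(k)}\varepsilon_i\Big)^{1/2}\to0.\qquad\square$$

We now return to (1.1). A convenient schedule is

$$\frac1{p_k}=2+\min\Big\{\frac k{24},\ \sqrt{\frac{a\ell k}{32}},\ \frac N\ell\Big\}. \tag{3.15}$$

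**Theorem 3.5.** *Suppose that Assumptions 2.1–2.2 and conditions (2.1)–(2.2) hold. Then the iterates $(x^k,y^k,\lambda^k)$ of Algorithm 2.1 converge almost surely to a saddle point. For all $k\ge1$,*

$$\mathbb E\,\mathrm{Res}_k^2\le\frac{16(k_0+3)}{\rho a(k+k_0)}\|w^0-w^*\|_H^2, \tag{3.16}$$

*and $\mathbb E|F(x^k,y^k)-F(x^*,y^*)|=\mathcal O(k^{-1/2})$.*

*The schedule (3.15) satisfies (2.2) with $k_0=88/a$. With this schedule,*

$$\mathbb E\,\mathrm{Res}_K^2\le\frac{1456}{\rho a^2K}\|w^0-w^*\|_H^2\qquad(K\ge1), \tag{3.17}$$

*and the expected number of component gradients in $K$ iterations is*

$$\mathcal O\Big(\ell K+N\sqrt{K/(a\ell)}+N\log(2\ell)\Big). \tag{3.18}$$

*Proof.* Since $I-C$ is nonexpansive, $\|z^1-z^*\|_H\le\|w^0-w^*\|_H$. Thus (3.16) follows from Lemma 2.2 and Theorem 3.4.

Because $P+\beta B^{\mathsf T}B\succ0$, the triple $(x^k,y^k,\lambda^k)$ is a Lipschitz function of $z^k$. It is therefore bounded in mean square and converges almost surely. Since $\mathrm{Res}_k\to0$ almost surely and subdifferentials have closed graphs, the limit is a saddle point.

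Let $t^k=Ax^k+By^k-b$. Convexity gives

$$\langle\lambda^*,t^k\rangle\le F(x^k,y^k)-F(x^*,y^*)\le\langle\lambda^k,t^k\rangle+\mathrm{Res}_k\big(\eta^{-1/2}\|x^k-x^*\|+\chi^{1/2}\|y^k-y^*\|\big).$$

The Cauchy–Schwarz inequality yields the objective rate.

The minimum in (3.15) is concave and nondecreasing in $k$, vanishes at $0$, and is at most $k/24$. Its increments thus lie in $[0,1/24]$. Moreover,

$$\frac{12}{p_k}\le24+\frac k2,\qquad\frac8{a\ell p_k^2}\le\frac{64}a+\frac k2.$$

This proves (2.2) with $k_0=88/a$, and hence (3.17).

Iteration $k\ge2$ costs at most $2\ell+Np_k$ gradients in expectation. We have $p_k\le24/k+\ell/N$ for $k\le18a\ell$, and $p_k\le\sqrt{32/(a\ell k)}+\ell/N$ for larger $k$. Summation gives (3.18). □

For fixed $\rho$ and $\ell=1$, the cost (3.18) is $\mathcal O(K+N\sqrt K)$, compared with $NK$ for exact gradients. The choice $\ell=\lceil(N^2/K)^{1/3}\rceil$ gives $\mathcal O\big(K+(NK)^{2/3}+N\log(2N)\big)$.

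**Remark 3.6.** Theorem 3.4 also covers two finite sums, an extension suggested in [1]. If $g$ has an additional part $\frac1N\sum_jg_j$, where the $g_j$ are convex with $\nu'$-Lipschitz gradients, take $P\succeq7\nu'I$ and $C_jw=(D^{-1}\nabla f_j(x),P^{-1}\nabla g_j(y),0)$. Taking for $T$ the resolvent of a maximally monotone operator gives the same conclusions for forward–backward splitting.

## 4. A Lower Bound for Unbiased Estimators

Keep Steps 2–4 of Algorithm 2.1, and replace Step 1 by an arbitrary randomized estimator. It may use unlimited memory and choose components adaptively, but it accesses the $f_j$ only through gradient evaluations. We require the following on every instance.

* **(U1)** Given all random choices made before iteration $k$, the mean of $v^k$ is $\nabla f(x^k)$.
* **(U2)** Evaluations in iteration $k$ are made at points among $x^0,\dots,x^k$, and $v^k$ lies in the linear span of the gradients evaluated so far.
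* **(U3)** The expected number of evaluations in iteration $k$ is at most $Q_k$. The budgets $Q_k\ge1$ do not depend on the instance.

Minibatch stochastic gradients, SAGA, SVRG and loopless SVRG all satisfy these conditions. SARAH satisfies (U2) and (U3), and fails only (U1).

The hard instance contains a bank of slow oscillators that comes into phase shortly before iteration $K$. At that moment the iterate enters a region where the component gradients differ, and there is too little time left to examine most of them.

Take $\mathcal X=\mathbb R^{n_1}$, $\mathcal Y=\{0\}$, $g=0$, $b=0$, $y^0=0$ and any nonzero column $B$. Let $A$ be diagonal with positive entries. Put $\mu_j=\eta\beta A_{jj}^2\le1/2$ and $\psi_j=\eta A_{jj}\zeta_j$. The iteration becomes

$$x_j^{k+1}=(1-\mu_j)x_j^k+\psi_j^k-\eta v_j^k,\qquad\psi_j^{k+1}=\psi_j^k-\rho\mu_jx_j^{k+1}, \tag{4.1}$$

and

$$\eta\|w\|_H^2=\sum_j\Big[(1-\mu_j)x_j^2+\frac{\psi_j^2}{\rho\mu_j}\Big].$$

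Below, $c_\rho$, $C_\rho$ and $K_\rho$ are positive constants that depend only on $\rho$ and may change from line to line.

**Lemma 4.1.** *Let $K\ge K_\rho$ and $1\le m\le\sqrt K$ be integers. There exist $n\le\sqrt K$, numbers $\mu_1,\dots,\mu_n\in(0,1/2]$, $\theta_0>0$ and $\Delta\ge c_\rho m/\sqrt K$, and a solution $\bar w^k$ of (4.1) with $v=0$, such that $\eta\|\bar w^0\|_H^2\le C_\rho$ and $\bar\theta^k:=n^{-1/2}\sum_{j\le n}\bar x_j^k$ satisfies*

$$\bar\theta^k\le\theta_0\quad(0\le k<K-m),\qquad\bar\theta^{K-1}\ge\theta_0+\Delta.$$

*Proof.* With $v=0$, eliminating $\psi_j$ gives

$$x_j^{k+1}=\big(2-(1+\rho)\mu_j\big)x_j^k-(1-\mu_j)x_j^{k-1}.$$

For small $\mu_j$ the characteristic roots are $\sqrt{1-\mu_j}\,e^{\pm i\varphi_j}$, where

$$\cos\varphi_j=\frac{2-(1+\rho)\mu_j}{2\sqrt{1-\mu_j}}=1-\frac{\rho\mu_j}2+\mathcal O(\mu_j^2).$$

Set $n=\lfloor\sqrt{\rho K}/8\rfloor$ and $\varphi_j=j\pi/(2K)$. For large $K$, the intermediate value theorem supplies corresponding $\mu_j\in[\varphi_j^2/(2\rho),\,2\varphi_j^2/\rho]$.

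For integers $0\le u\le2K$, define

$$\tau(u)=\frac1n\sum_{j=1}^n(1-\mu_j)^{-u/2}\cos(\varphi_ju).$$

We have $1\le(1-\mu_j)^{-u/2}\le e^{2\mu_jK}\le e^{\pi^2/64}<5/4$. For $u\ge1$, we also have

$$\Big|\sum_j\cos(\varphi_ju)\Big|\le\frac1{\sin(\pi u/4K)}\le\frac{2K}u.$$

Hence $\tau(0)=1$, and $\tau(u)\le1/2$ for $\bar u:=\lceil8K/n\rceil\le u\le2K$. Note that $m\le\bar u\le C_\rho\sqrt K$.

The function $M(u)=\max\{1/2,\max_{u\le u'\le2K}\tau(u')\}$ is nonincreasing, with $M(0)\ge1$ and $M(\bar u)=1/2$. Cover $[0,\bar u]$ by $\lceil\bar u/m\rceil$ consecutive blocks of length $m$. One of them, starting at some $u_0<\bar u$, satisfies

$$M(u_0)-M(u_0+m)\ge\Delta:=\frac m{4\bar u}.$$

Then $M(u_0)=\tau(u_1)$ for some $u_1\in[u_0,u_0+m)$. Put $\theta_0=M(u_0+m)$ and

$$\bar x_j^k=n^{-1/2}(1-\mu_j)^{-u/2}\cos(\varphi_ju),\qquad u=u_1+K-1-k.$$

For $0\le k<K$ and large $K$, we have $0\le u\le2K$. Thus $\bar\theta^k=\tau(u)$, which gives both required inequalities.

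This sequence solves (4.1) with $\bar\psi_j^0=\bar x_j^1-(1-\mu_j)\bar x_j^0$. Since $|\bar\psi_j^0|\le C_\rho n^{-1/2}(\varphi_j+\mu_j)\le C_\rho\sqrt{\mu_j/n}$, the norm bound follows. □

**Theorem 4.2.** *Let $\rho\in(0,2)$, $\beta>0$ and $0<\eta\nu\le1$, and let the estimator satisfy (U1)–(U3). Let $K\ge K_\rho$ and $m$ be integers with*

$$\frac1{\eta\nu}\le m\le\sqrt K,\qquad\sum_{k=K-m}^{K-1}Q_k\le\frac N2.$$

*Then there exist an instance satisfying Assumptions 2.1–2.2, with $\beta\|A\|^2=1/(2\eta)$ and a unique saddle point, a starting point $w^0\ne w^*$, and an index $k\in(K-m,K]$ such that*

$$\mathbb E\,\mathrm{Res}_k^2\ge\mathbb E\big[\beta\|Ax^k+By^k-b\|^2\big]\ge c_\rho\,\frac{\eta\nu\,m}{Q_{K-1}K}\,\|w^0-w^*\|_H^2. \tag{4.2}$$

If $\eta\nu\le1/14$, this instance satisfies (2.1), so Theorem 3.5 applies to it with the same parameters.

*Proof.* **Step 1: the instance.** Take the data of Lemma 4.1. Add two coordinates with $\mu_{n+1}=\mu_{n+2}=1/2$ and zero initial values. Define

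$$\theta(x)=n^{-1/2}\sum_{j\le n}x_j+x_{n+1},\qquad\gamma=\frac1{m\eta\nu}\le1,\qquad\sigma=\frac{\sqrt\gamma\,\Delta}2.$$

Let $h$ be the convex function with $h(0)=0$ and $h'(t)=\min\{\sigma,\max\{t,0\}\}$. For signs $\xi_i\in\{-1,1\}$, put

$$f_i(x)=\frac\nu3\,h\big(\sqrt\gamma\,(\theta(x)-\theta_0)+\xi_ix_{n+2}\big).$$

Each $f_i$ is convex, and its gradient has Lipschitz constant at most $\nu(2\gamma+1)/3\le\nu$. Since $\theta_0>0$ and $A$ is invertible, the unique saddle point is $0$. Also $\eta\|w^0\|_H^2\le C_\rho$.

Draw the signs independently and uniformly, and include them in all expectations. Set

$$\mathcal E=\max_{K-m<k\le K}\mathbb E\big[\eta\beta\|Ax^k\|^2\big].$$

For these $k$, both $\mathbb E(x_{n+1}^k)^2$ and $\mathbb E(x_{n+2}^k)^2$ are at most $2\mathcal E$. It suffices to prove

$$\mathcal E\ge\frac{\eta\nu\Delta^2}{4608\,m\,Q_{K-1}}. \tag{4.3}$$

Indeed, (4.2) then holds for a maximizing $k$ and some fixed choice of signs. Since $\eta\nu\le1\le Q_{K-1}$, we may assume $\mathcal E\le\Delta^2/(2880m)$.

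**Step 2: the iterate reaches the region where the components differ.** By Lemma 4.1, (U2) and induction, all gradients evaluated before iteration $K-m$ vanish, and $v^k=0$ for $k<K-m$. These evaluations reveal nothing about the signs.

By (U2), $v_j^k=v_{n+1}^k/\sqrt n$ for all $j\le n$ and all $k$. Linearity of (4.1) therefore gives

$$\theta(x^{K-1})=\bar\theta^{K-1}-\eta\sum_{k=K-m}^{K-2}\kappa_kv_{n+1}^k+x_{n+1}^{K-1} \tag{4.4}$$

with deterministic coefficients $\kappa_k$. These satisfy $|\kappa_k|\le2$. To see this, note that by (2.3)–(2.4) an input $v$ changes each later state by at most $\|v\|_{D^{-1}}$ in the $H$-norm, and that $D\succeq I/(2\eta)$.

Write $v_{n+1}^k=\partial_{n+1}f(x^k)+\epsilon^k$. Since $|\partial_{n+1}f|\le\nu\sqrt\gamma\sigma/3$, the exact derivatives contribute at most $2m\eta\nu\sqrt\gamma\sigma/3=\Delta/3$ to (4.4).

By (U1), the $\epsilon^k$ are martingale differences given the signs. By (4.1),

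$$\eta^2\mathbb E(\epsilon^k)^2\le\mathbb E(x_{n+1}^{k+1})^2\le2\mathcal E.$$

Hence $x_{n+1}^{K-1}-\eta\sum_k\kappa_k\epsilon^k$ has second moment at most $2(2\mathcal E+8m\mathcal E)\le20m\mathcal E$. By Chebyshev's inequality, its absolute value exceeds $\Delta/6$ with probability at most $1/4$. With $t=\sqrt\gamma\,(\theta(x^{K-1})-\theta_0)$, we conclude that

$$\mathbb P(t\ge\sigma)\ge3/4. \tag{4.5}$$

**Step 3: unbiasedness forces a correlation with the unseen signs.** From iteration $K-m$ on, reveal $\xi_i$ whenever component $i$ is evaluated. Let $\mathcal I$ be the set of indices revealed before iteration $K-1$. Then $\mathbb E|\mathcal I|\le N/2$.

Let $\mathcal G$ be generated by these revealed signs and by the estimator's random choices before iteration $K-1$. The state $w^{K-1}$ is $\mathcal G$-measurable. Given $\mathcal G$, the remaining signs are independent and uniform. Put

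$$Z=\sum_{i\notin\mathcal I}\xi_i,\qquad h_\pm=\frac12\big[h'(t+x_{n+2}^{K-1})\pm h'(t-x_{n+2}^{K-1})\big].$$

Then $h_+\ge h'(t)/2$, and

$$\partial_{n+2}f(x^{K-1})=\frac\nu3\Big(\frac{h_+}N\sum_i\xi_i+h_-\Big).$$

Using (4.1), $\mathbb E[Z\mid\mathcal G]=0$, (U1) and (4.5), we obtain

$$-\mathbb E[x_{n+2}^KZ]=\frac{\eta\nu}3\,\mathbb E\Big[h_+\Big(1-\frac{|\mathcal I|}N\Big)\Big]\ge\frac{\eta\nu\sigma}6\Big(\frac34-\frac12\Big)=\frac{\eta\nu\sigma}{24}. \tag{4.6}$$

**Step 4: few evaluations can produce this correlation only with a large variance.** We use the decision-tree argument of O'Donnell and Servedio [19]. Let $Z'$ be the sum of the signs newly revealed in iteration $K-1$. The signs still hidden have mean zero given all information that determines $x^K$. Hence $\mathbb E[x_{n+2}^KZ]=\mathbb E[x_{n+2}^KZ']$.

The variable $Z'$ is a simple random walk stopped after at most $N$ steps. Its second moment equals its expected number of steps, which is at most $Q_{K-1}$. Applying the Cauchy–Schwarz inequality to (4.6) gives

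$$2\mathcal E\ge\mathbb E(x_{n+2}^K)^2\ge\frac{(\eta\nu\sigma)^2}{576\,Q_{K-1}}=\frac{\eta\nu\Delta^2}{2304\,m\,Q_{K-1}}.$$

This is (4.3). □

**Corollary 4.3.** *Fix $\rho\in(0,2)$, $\beta>0$ and $0<\eta\nu\le1/14$. Consider instances that satisfy Assumptions 2.1–2.2 and (2.1).*

*(a) Use SAGA, or loopless SVRG with refresh probability $1/N$, with batch size one. If $N\ge12/(\eta\nu)$ and $K\ge\max\{N^2,K_\rho\}$, then for some instance, some $w^0\neq w^*$ and some $k\in(K-N,K]$,*

$$\mathbb E\,\mathrm{Res}_k^2\ge c_\rho\,\eta\nu\,\frac NK\,\|w^0-w^*\|_H^2.$$

*(b) Let $N\ge(\eta\nu)^{-2}$. Suppose that an estimator satisfying (U1)–(U3) guarantees $\mathbb E\,\mathrm{Res}_k^2\le\Gamma\|w^0-w^*\|_H^2/k$ for all instances, starting points and $k\ge1$. Then for $K\ge\max\{8N,2K_\rho\}$,*

$$\frac1K\sum_{k<K}Q_k\ge c_\rho\min\Big\{1,\frac{\eta\nu}\Gamma\Big\}\sqrt N.$$

*Proof.* In (a), we may take $Q_k=3$ for $k\ge1$. Apply Theorem 4.2 with $m=\lfloor N/6\rfloor$.

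In (b), take $m=\lceil\sqrt N\rceil$. For each integer $K'\in(K/2,K]$, Theorem 4.2 and the assumed guarantee imply

$$\sum_{k=K'-m}^{K'-1}Q_k>\frac N2\qquad\text{or}\qquad Q_{K'-1}\ge\frac{c_\rho\eta\nu m}{2\Gamma}.$$

One alternative holds for at least $K/4$ values of $K'$. If it is the second, sum it over those values. If it is the first, each $Q_k$ occurs in at most $m$ windows, so $\sum_{k<K}Q_k\ge KN/(8m)\ge K\sqrt N/16$. □

The bound $N/K$ in part (a) has the order guaranteed for the exact method after $K/N$ iterations, which cost the same number of gradients up to a constant. Thus, in the worst case over individual iterates, these two unbiased estimators lose the whole benefit of sampling. By Theorem 3.5, SARAH retains it.

## 5. Concluding Remarks

With randomly timed refreshes, SARAH gives the linearized PRSM the last-iterate rate of the exact method at a constant stepsize. In the long run this costs $\mathcal O(1)$ gradients per iteration. Under (U2)–(U3), unbiased estimators need a budget of $\Omega(\sqrt N)$ for the same guarantee. This provides a worst-case reason to prefer SARAH in splitting methods, although it does not establish the cause of the particular experimental outcome in [1].

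The lower bound concerns the iterates of this splitting scheme. It does not apply to averaged outputs or to other algorithms for constrained finite sums, such as those in [13, 21], and we do not claim optimal oracle complexity among all methods.

Two cases remain open. The cancellation in Lemma 3.3 uses the randomness of the refresh times, so our proof does not cover SARAH with loops of fixed length. Inequality (2.4) uses $P\succeq0$, so the indefinite proximal terms of [1] would require a different argument.

## References

[1] J. Bai, F. Bian, X. Chang and L. Du, *Accelerated stochastic Peaceman–Rachford method for empirical risk minimization*, J. Oper. Res. Soc. China, 11 (2023).

[2] J. Bai, W. Hager and H. Zhang, *An inexact accelerated stochastic ADMM for separable convex optimization*, Comput. Optim. Appl., 81 (2022), pp. 479–518.

[3] A. Beznosikov and A. Gasnikov, *SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities*, arXiv preprint (2022).

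[4] F. Bian, J. Liang and X. Zhang, *A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization*, Inverse Problems, 37 (2021), 075009.

[5] X. Cai, A. Alacaoglu and J. Diakonikolas, *Variance reduced Halpern iteration for finite-sum monotone inclusions*, ICLR (2024).

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610 (2026).

[7] L. Condat and P. Richtárik, *Convergence analysis of the PAGE stochastic algorithm for weakly convex finite-sum optimization*, arXiv preprint (2025).

[8] P. Combettes and J.-C. Pesquet, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., 25 (2015), pp. 1221–1248.

[9] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer (2016); arXiv:1406.4834.

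[10] A. Defazio, F. Bach and S. Lacoste-Julien, *SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives*, NeurIPS (2014).

[11] D. Driggs, J. Liang and C.-B. Schönlieb, *On biased stochastic gradient estimation*, J. Mach. Learn. Res., 23 (2022).

[12] J. Eckstein and D. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[13] C. Fang, F. Cheng and Z. Lin, *Faster and non-ergodic $O(1/K)$ stochastic alternating direction method of multipliers*, NeurIPS (2017).

[14] B. He and X. Yuan, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math., 130 (2015), pp. 567–577.

[15] D. Kovalev, S. Horváth and P. Richtárik, *Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop*, ALT (2020).

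[16] B. Li, M. Ma and G. Giannakis, *On the convergence of SARAH and beyond*, AISTATS (2020).

[17] Z. Li, H. Bao, X. Zhang and P. Richtárik, *PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization*, ICML (2021).

[18] L. Nguyen, J. Liu, K. Scheinberg and M. Takáč, *SARAH: A novel method for machine learning problems using stochastic recursive gradient*, ICML (2017).

[19] R. O'Donnell and R. Servedio, *Learning monotone decision trees in polynomial time*, SIAM J. Comput., 37 (2007), pp. 827–844.

[20] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press (1971), pp. 233–257.

[21] Z. Lu and Y. Xiao, *An inexact stochastic variance-reduced gradient method for constrained convex finite-sum optimization*, arXiv:2611.23221 (2026).

[22] S. Zheng and J. Kwok, *Fast-and-light stochastic ADMM*, IJCAI (2016).
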